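# A Short Proof of the Uniform Convergence of Nearest Neighbor Regression Function Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Devroye proved that the $k_n$-nearest neighbor estimate, formed with the maximum component norm, converges with probability one to a continuous regression function, uniformly on the support of the sample points. His conditions are that the support is compact, the noise obeys a uniform exponential moment bound, $k_n/n\to0$, and $k_n/\log n\to\infty$. A short self-contained proof is given, with distance ties allowed. It uses a coordinatewise sorting of the sample, one expectation, and the strong law of large numbers. Small changes cover the Euclidean norm and, when $k_n\ge n^\gamma$ for some $\gamma>1/t$, noise with uniformly bounded moments of order $t>1$.**

## I. Introduction

An unknown function $Q$ on $R^d$ can often be measured only with error and only at scattered points. If an estimate is to stand in for $Q$, for instance in the search for a minimum, then it must be accurate at all points at once. We consider this question for nearest neighbor estimates.

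Let $(X_1,Y_1),(X_2,Y_2),\cdots$ be independent identically distributed random vectors in $R^d\times R$, and let the distribution $G$ of $X_1$ have support $B$. Given $X_1=x$, let $Y_1$ have distribution function $F_x$ with mean $Q(x)$. Order the indices $1,\cdots,n$ by increasing $\|X_i-x\|$, the smaller index going first in a tie. The first $k_n$ of them, $1\le k_n\le n$, form the *neighbor set* $N_n(x)$. The estimate and its error are

$$q_n(x)=\frac1{k_n}\sum_{i\in N_n(x)}Y_i,\qquad \|q_n-Q\|_\infty=\sup_{x\in B}|q_n(x)-Q(x)|. \tag{1}$$

The main theorem of Devroye [1, Theorem 2] concerns the maximum component norm. It says that $\|q_n-Q\|_\infty\to0$ with probability one if $B$ is compact, $Q$ is continuous, the noise is exponential (see Section III), $k_n/n\to0$, and $k_n/\log n\to\infty$. No density is assumed, so ties may occur with positive probability.

The proof in [1] splits the error into a bias term and a noise term. The bias requires a uniform lower bound on the probabilities of balls and Hoeffding's inequality. The noise requires a tail inequality for each neighbor set and a quoted bound on the number of subsets that balls cut from the sample. The version for noise with finite moments [1, Theorem 3] also relies on a theorem of Wagner on the rate in the law of large numbers.

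Later proofs count with general combinatorial tools. Biau and Devroye [2, Ch. 12] and Jiang [3] use the Euclidean norm and count the cells formed by the hyperplanes bisecting pairs of sample points. Kpotufe [4] combines Vapnik–Chervonenkis theory with McDiarmid's inequality, and Portier [5] uses empirical process inequalities. Bettinger, Portier, and Saumard [6] bound sub-Gaussian noise through shatter coefficients and Sauer's lemma. The papers [3]–[6] obtain rates under additional assumptions, which we do not attempt. They average over a whole closed ball, so their estimates can differ from (1) when there are ties.

We keep Devroye's plan of separating bias from noise and setting a polynomial count against an exponential bound. The simplification is that none of the tools just listed is needed to carry it out.

i) *The count is done by sorting.* Every neighbor set is an intersection of initial segments of $2d$ lists that do not depend on $x$. This takes one line, and it replaces shatter coefficients and hyperplane arrangements. It also settles ties, which a count of the subsets cut out by balls does not directly cover: if $X_1=X_2=x$ and $k_n=1$, then $N_n(x)=\{1\}$, and no ball cuts out this set.

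ii) *The noise is controlled by one expectation.* The noise hypothesis says that certain factors have mean at most one. We multiply them over each intersection and add. No separate tail inequality has to be derived or quoted, even for noise with only finite moments.

iii) *The bias needs no quantitative bound.* The strong law of large numbers, applied to finitely many balls, is enough.

The devices themselves are familiar. Counting rectangles by the positions of their faces is classical, and lexicographic sorting is the usual treatment of equal coordinates in range searching [7, Ch. 5]. Our observation is that this sorting agrees exactly with the tie rule of (1). Bounding a maximum by a sum of exponentials [8, Sec. 2.5] is Chernoff's method and the union bound performed in one step. Item iii) joins the finite cover of [1] to the standard pointwise argument [9, Lemma 5.1], which goes back to Cover and Hart [10].

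We treat exact observations, noisy observations, and dependent samples, in that order. Theorems 1, 2, 3, and 5 are numbered as their counterparts in [1]. The proofs are in the Appendix, where Lemmas 1 and 2 and the proof of Theorem 2 make up the entire proof of the main theorem.

## II. Estimation from Exact Observations

When there is no noise, general weights cost nothing. Let $Y_i^x$ be the response of the $i$th nearest neighbor of $x$, and put

$$q_n(x)=\sum_{i=1}^n v_{ni}Y_i^x. \tag{2}$$

*Condition C1:* Each $(v_{n1},\cdots,v_{nn})$ is a probability vector, and there are integers $1\le k_n\le n$ with $k_n/n\to0$ and $\sum_{i>k_n}v_{ni}\to0$.

*Theorem 1:* Let $B$ be compact, let $Q$ be continuous on $B$, and let $Y_1=Q(X_1)$ with probability one. Under C1, and for any norm, estimate (2) satisfies $\|q_n-Q\|_\infty\to0$ with probability one.

## III. Estimation from Noisy Observations

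We use the noise classes of [1]. The noise is

*exponential* if for each $\epsilon>0$ there is a $c(\epsilon)>0$ with

$$\sup_{x\in B}\int e^{s(y-Q(x))}\,dF_x(y)\le e^{|s|\epsilon}\qquad\text{whenever }|s|\le c(\epsilon), \tag{3}$$

*in $L_t$* if

$$K=\sup_{x\in B}\int|y-Q(x)|^t\,dF_x(y)<\infty. \tag{4}$$

*Condition C2:* The estimate is (1), and $k_n/n\to0$.

In the next two theorems, $\|\cdot\|$ is the maximum component norm. The first is the main theorem of [1], with its hypotheses unchanged.

*Theorem 2:* Let $B$ be compact, let $Q$ be continuous on $B$, and let C2 hold. If the noise is exponential and

$$k_n/\log n\to\infty,$$

then $\|q_n-Q\|_\infty\to0$ with probability one.

*Theorem 3:* Let $B$ be compact, let $Q$ be continuous on $B$, and let C2 hold. If the noise is in $L_t$ for some $t>1$, and

$$k_n\ge n^\gamma\qquad\text{for some }\gamma>1/t\text{ and all large }n,$$

then $\|q_n-Q\|_\infty\to0$ with probability one.

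Theorem 3 of [1] assumes $t>2d+1$ and $k_n^{t-1}/n^{2d}\to\infty$ for convergence in probability, and adds a summability condition for convergence with probability one. Both statements follow from Theorem 3 with $\gamma=2d/(t-1)$, and the summability condition is not needed. Strong uniform consistency under moment conditions has since been studied by Cheng [11] and Mukerjee [12]. We claim no priority for the weaker hypotheses, and include Theorem 3 because it has almost the same proof as Theorem 2.

The particular norm matters only in the count of neighbor sets. For the Euclidean norm, a classical induction on hyperplanes takes the place of sorting.

*Theorem 4:* Theorems 2 and 3 also hold when $\|\cdot\|$ is the Euclidean norm.

With $\gamma=(d+1)/(t-1)$, this contains the Euclidean variant stated after Theorem 3 in [1].

## IV. Estimation from Dependent Samples

Let $G$ still have compact support $B$, but let $X_1,X_2,\cdots$ be possibly dependent random vectors with values in a closed set $B_0\supseteq B$. As in [1], assume that for every $n$, given $X_1,\cdots,X_n$, the responses $Y_1,\cdots,Y_n$ are independent with distribution functions $F_{X_1},\cdots,F_{X_n}$. This is a real restriction when sample points are chosen in the light of earlier responses.

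*Condition C3:* At step $i$, with probability $\alpha_i$ and independently of the past, $X_i$ is a fresh draw from $G$. The sums $\beta_n=\alpha_1+\cdots+\alpha_n$ satisfy $k_n/\beta_n\to0$.

*Theorem 5:* In this setting, let C3 hold and let $Q$ be bounded and continuous on $B_0$. Then Theorems 1–4 remain true, provided that their noise conditions hold on all of $B_0$. The error is still measured on $B$.

## Appendix

Write $\xi_i=Y_i-Q(X_i)$. *Eventually* means with probability one, for all $n$ beyond a random index that does not depend on $x$. The complement of $B$ is a countable union of balls of probability zero, so until the proof of Theorem 5 we may assume that all $X_i$ lie in $B$.

*Lemma 1:* Let $B$ be compact, let $Q$ be continuous on $B$, and let $k_n/n\to0$. For any norm and any $\epsilon>0$, eventually

$$|Q(X_i)-Q(x)|\le\epsilon\qquad\text{for all }x\in B\text{ and }i\in N_n(x).$$

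*Proof:* Choose $\delta>0$ so that $|Q(y)-Q(x)|\le\epsilon$ whenever $x,y\in B$ and $\|y-x\|\le2\delta$. Cover $B$ by finitely many open balls of radius $\delta$ centered in $B$. Each has positive probability, so by the strong law of large numbers each eventually contains at least $k_n$ of $X_1,\cdots,X_n$. Every $x\in B$ lies in one of these balls, and its $k_n$ nearest neighbors are then within distance $2\delta$. Q.E.D.

The maximum component norm is $\|x\|=\max_\ell\ell(x)$, where $\ell$ runs over the $d$ coordinate functions and their negatives. For each $\ell$, list the indices $1,\cdots,n$ by increasing $\ell(X_i)$, the smaller index going first in a tie. Let $\mathcal A_n$ be the family of sets obtained by taking a nonempty initial segment of each list and intersecting these $2d$ segments. It is determined by $X_1,\cdots,X_n$ and has at most $n^{2d}$ members.

*Lemma 2:* For the maximum component norm, $N_n(x)\in\mathcal A_n$ for every $x$.

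*Proof:* Let $m$ be the index of the $k_n$th neighbor of $x$, and let $r=\|X_m-x\|$. With pairs ordered lexicographically,

$$i\in N_n(x)\iff\Big(\max_\ell\ell(X_i-x),\,i\Big)\le(r,m)\iff(\ell(X_i),i)\le(r+\ell(x),m)\ \text{ for all }\ell .$$

For each $\ell$, the last inequality selects an initial segment of the corresponding list, and this segment contains $m$. Q.E.D.

*Proof of Theorem 1:* For each $\epsilon>0$, Lemma 1 shows that eventually

$$\|q_n-Q\|_\infty\le\epsilon+2\max_B|Q|\sum_{i>k_n}v_{ni}.$$

The last term tends to zero by C1. Q.E.D.

*Proof of Theorem 2:* Fix $\epsilon>0$, let $s=c(\epsilon)$ and $D=2d$, and put

$$Z_i=e^{s(\xi_i-\epsilon)},\qquad W_n=\sum_{A\in\mathcal A_n}\ \prod_{i\in A}Z_i .$$

Given $X_1,\cdots,X_n$, the family $\mathcal A_n$ is fixed, and $Z_1,\cdots,Z_n$ are independent with means at most one by (3). Hence $E\{W_n\}\le n^D$. The nonnegative series $\sum_nW_n/n^{D+2}$ therefore has finite mean, so eventually $W_n\le n^{D+2}$.

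By Lemma 2, the product over any $N_n(x)$ is one of the terms of $W_n$. Taking its logarithm, we find that eventually

$$\frac1{k_n}\sum_{i\in N_n(x)}\xi_i\le\epsilon+\frac{(D+2)\log n}{s\,k_n}\qquad\text{for all }x. \tag{5}$$

The last term tends to zero. Since $Y_i=Q(X_i)+\xi_i$, Lemma 1 and (5) show that eventually $q_n-Q\le3\epsilon$ on $B$. Apply the same argument to the responses $-Y_i$, and let $\epsilon$ run through $1,\frac12,\frac13,\cdots$. Q.E.D.

*Proof of Theorem 3:* Fix $\epsilon>0$ and $a\in(1/t,\gamma)$. In the definition of $W_n$, now take

$$s=n^{-a},\qquad Z_i=e^{s(\xi_i-\epsilon)}I_{\{|s\xi_i|\le1\}},$$

where $I$ is the indicator function. Let $p=\min(t,2)$. For all real $u$,

$$e^uI_{\{|u|\le1\}}\le1+u+|u|^p,$$

because $e^u\le1+u+u^2$ on $[-1,1]$ and the right side is positive elsewhere. (Majorants of this kind are familiar in robust mean estimation [13].) The $\xi_i$ have conditional mean zero, so (4) and Jensen's inequality give

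$$E\{Z_i\mid X_1,\cdots,X_n\}\le e^{-s\epsilon}\big(1+K^{p/t}s^p\big)\le1$$

as soon as $K^{p/t}s^{p-1}\le\epsilon$, which holds for all large $n$. As before, eventually $W_n\le n^{D+2}$.

Next, $P\{|\xi_i|>i^a\}\le Ki^{-at}$ is summable. By the Borel–Cantelli lemma, with probability one $|\xi_i|\le i^a$ for all but finitely many $i$. Thus eventually $\max_{i\le n}|\xi_i|\le n^a$, and all the indicators in $W_n$ equal one. This gives (5) again, and its last term tends to zero because $sk_n\ge n^{\gamma-a}$ for large $n$. Conclude as for Theorem 2. Q.E.D.

*Proof of Theorem 4:* Replace $\mathcal A_n$ by the family of sets

$$\{i\le n:\ \|X_i\|^2-2\langle X_i,x\rangle+\eta i-b\le0\},\qquad(x,\eta,b)\in R^{d+2}.$$

For fixed $x$ and small enough $\eta>0$, the numbers $\|X_i-x\|^2+\eta i$ are distinct and have the same order as the pairs $(\|X_i-x\|,i)$. The family therefore contains every $N_n(x)$. A slight increase of $b$ makes all comparisons strict without changing the set. Hence rational parameters produce the whole family, and it depends measurably on $X_1,\cdots,X_n$.

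We count it by Schläfli's induction (see [14]). Let $f(n,h)$ be the largest number of sets $\{i\le n:g_i(z)\le0\}$, $z\in R^h$, that affine functions $g_1,\cdots,g_n$ can produce. Then $f(0,h)=f(n,0)=1$. The points $z$ giving the same set for $g_1,\cdots,g_{n-1}$ form a convex cell. If $g_n$ splits a cell, then $\{g_n=0\}$ is a hyperplane meeting that cell, and a hyperplane meets at most $f(n-1,h-1)$ cells. By induction,

$$f(n,h)\le f(n-1,h)+f(n-1,h-1)\le n^h+n^{h-1}\le(n+1)^h.$$

The new family thus has at most $(n+1)^{d+2}\le n^{2d+4}$ members for $n\ge2$. The proofs of Theorems 2 and 3 apply with $D=2d+4$. Q.E.D.

*Proof of Theorem 5:* The derivations of (5) use only the conditional law of the responses, so they are unchanged. In the proof of Theorem 1, replace $\max_B|Q|$ by $\sup_{B_0}|Q|$. It remains to check Lemma 1.

The points of $B_0$ within distance one of $B$ form a compact set, so $\delta$ can be chosen to work for all $x\in B$ and $y\in B_0$. Let a ball of the cover have probability $\theta>0$ under $G$, and let $E_i$ be the event that $X_i$ is a fresh draw and falls in this ball. The $E_i$ are independent with $P\{E_i\}=\theta\alpha_i$, and $\beta_n\to\infty$ by C3. For independent events whose probabilities have an infinite sum, the strong law [15, Sec. 2.3] states that

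$$\sum_{i\le n}I_{E_i}\Big/\sum_{i\le n}P\{E_i\}\to1\qquad\text{with probability one.}$$

Hence the ball eventually contains at least $\theta\beta_n/2\ge k_n$ sample points, as Lemma 1 requires. Q.E.D.
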